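# Friendly Fire in Algorithmic Collective Action: The Exact Cost of Having Allies

Claude

*Autonomous unpublished manuscript*

## Abstract

When several collectives edit the training data of one platform, existing theory suggests that collectives promoting the same label do not hurt each other. We show that this fails for every learning algorithm that generalizes, and we determine by how much. Call *friendly fire* the largest drop in a collective's success caused by other collectives that plant its own target label. Consider all algorithms that learn linear classifiers from $N$ examples under bounded noise. For a collective of mass $\alpha=N^{-a}$, with $a\in(0,1)$ and $1/a$ not an integer, we prove that the minimax friendly fire converges to exactly $1/\lceil 1/a\rceil$. This staircase appears already in a large fixed dimension if the algorithm learns at a polynomial rate. In logarithmic dimension, the minimax value is $(1+o(1))\log(1/\alpha)/\log N$ when $a\to0$ and $\alpha$ is superpolylogarithmically small, and it decays only polylogarithmically in $N$ when $\alpha$ is fixed. The lower bound needs a single ally, and the target label keeps a three-to-one majority at every planted feature value. The upper bound is attained by an explicit learner that works for every VC class and any number of collectives.

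## 1 Introduction

In Algorithmic Collective Action (ACA), users coordinate edits to their data in order to steer a model trained on it [2]. Several collectives may act on the same model at once, and each then needs to know which of the others are on its side.

Battiloro et al. [1] answer this question for classifiers that approximately follow the majority label at each feature value. In their bounds, a second collective is an ally, neutral or an adversary according to the sign of a conflict term. A collective that plants the same target label is never an adversary, and fully aligned collectives pool their masses. Their simulations identify label alignment as the main driver of success.

This picture treats each feature value separately, whereas deployed classifiers generalize across feature values. Generalization can set allies against each other: a linear classifier cannot accept two signals that lie on opposite sides of a heavy cluster of negative examples. One might expect a more flexible model or a better training algorithm to remove the effect. We prove that none can, and we find the smallest effect that remains.

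**Related Works.** ACA was formalized in [2] and given finite-sample guarantees in [3]. The role of the training algorithm is studied in [6]. Experiments with two collectives in [4] found strong interference for different target labels and no noticeable loss for a common one. The works [1, 5] bound the success of multiple collectives from below, assuming that the classifier is nearly Bayes-optimal on the planted features. We make no such assumption, and we bound the interference itself from both sides.

Outside ACA, added data can hurt a group under a given training procedure [7], and group externalities can be unavoidable in bandit problems [8]. Adaptively inserted, correctly labeled examples degrade several optimal learners [9]. Multi-group learning [10, 11] competes with a benchmark hypothesis on each group of a prescribed family. We instead compare a learner with itself before and after an ally acts, on an arbitrary subpopulation. To our knowledge, this quantity has not been characterized before.

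Our proofs borrow several ideas. Hiding a point of tangency behind random slopes resembles the induced-matching construction of [14]. Randomizing a function a few coordinates at a time recalls Razborov's argument on submodular complexity measures [15]. Moment matching for Poisson mixtures is standard [16]. Our learner uses the doubling rule of Winnow [12] and online set cover [13], with an online-to-batch conversion as in [11].

**Contribution.** We prove a lower bound on friendly fire for all accurate learners (Section 3) and construct a learner that matches it (Section 4). Together they give the law (Section 5)

$$\text{minimax friendly fire}\;=\;\frac{1+o(1)}{\big\lceil \log N/\log(1/\alpha)\big\rceil}.$$

For example, under every accurate learner, an ally can lower the success of some collective with $N^{0.49}$ members by $1/2-o(1)$. With $N^{0.6}$ members the figure is $1/3$, and with $N^{0.7}$ members it is $1/4$. For each of these sizes, some accurate learner allows no larger loss. All proofs are in Appendix A.

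## 2 Preliminaries and Setting

**Data space.** Features lie in a measurable space $\mathcal X$ and labels in $\{0,1\}$. For a measure $P$ on $\mathcal X\times\{0,1\}$, write $P^y:=P(\cdot\times\{y\})$ and $P^X:=P^0+P^1$. A classifier is identified with the set on which it predicts $1$. We fix a class $\mathcal H$ of classifiers with VC dimension at most $D$, where $D\geq1$, under the usual measurability conventions. The class $\mathcal H_d$ of closed halfspaces in $\mathbb R^d$ has $D=d+1$.

**Collectives, Strategies, and Masses.** We use the model of [1]. The pre-edit distribution is $P_0$. There are $M$ disjoint collectives with masses $\alpha_1,\dots,\alpha_M$ summing to at most $1/2$. Each is neutral, meaning that its pre-edit data follow $P_0$. All collectives share a target label $y^*$ and use feature-label planting,

$$h_c(x,y)=(g_c(x),y^*).$$

As in [1], the map $g_c$ may be randomized. Hence the law $Q_c$ of $g_c(X)$, for $X\sim P_0^X$, can be any distribution on $\mathcal X$.

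**Mixture Distribution.** If the collectives in a set $J$ act and the others leave their data unchanged, the platform samples from

$$P_J=(1-\alpha_J)P_0+\sum_{c\in J}\alpha_c\,Q_c\otimes\delta_{y^*},\qquad \alpha_J:=\sum_{c\in J}\alpha_c .$$

Let $c\in J\subseteq J'$ and $\lambda:=(1-\alpha_{J'})/(1-\alpha_J)\in[1/2,1]$. Then

$$P_{J'}^{y^*}\ge\lambda P_J^{y^*},\qquad P_{J'}^{1-y^*}=\lambda P_J^{1-y^*},\qquad \alpha_cQ_c\le P_J^X,\qquad \alpha_cQ_c\le P_{J'}^X. \tag{1}$$

**Per-collective Success.** A learner $\mathcal L$ is any randomized map from $N$ examples to a classifier. Its output need not lie in $\mathcal H$. The success $S_c(J)$ is the probability that $\mathcal L$, trained on $N$ independent draws from $P_J$, predicts $y^*$ at an independent point drawn from $Q_c$. This is the expectation of the success metric of [1].

**Definition 2.1 (Friendly fire).** The friendly fire of $\mathcal L$ at mass $\alpha$ is

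$$F(\mathcal L,\alpha):=\sup\,\big[S_c(J)-S_c(J')\big].$$

The supremum is over $P_0$, $y^*$, all ensembles of collectives as above, and all $c\in J\subseteq J'$ with $\alpha_c\ge\alpha$.

*Remark.* By (1), the Bayes classifier with ties broken toward a fixed label has no friendly fire. A constant classifier has none either, so we must require that the learner learns something. We ask for very little.

**Definition 2.2 (Accurate learner).** A distribution $P$ is *well-specified* if some $h^*\in\mathcal H$ satisfies $P(Y\ne h^*(X)\mid X)\le1/4$ almost surely. A learner is *$\delta$-accurate* if, for every well-specified $P$, its output $U$ satisfies $\mathbb E\,P^X(U\triangle h^*)\le\delta$.

Nothing is required on other distributions. Every agnostic learner with expected excess risk at most $\delta/2$ is $\delta$-accurate, and empirical risk minimization achieves $\delta=O(D\log N/N)$ [17]. We write $F^*(N,d,\delta,\alpha)$ for the infimum of $F(\mathcal L,\alpha)$ over all $\delta$-accurate learners for $\mathcal H_d$.

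## 3 Unavoidable Friendly Fire

Our first result holds for every learner, however flexible or computationally powerful.

**Theorem 3.1 (Lower bound).** *Let $k,m\ge2$ and $b,r\ge1$ be integers, and put $t:=mb$. Assume $d\ge t+2$ and $k^t\ge N^{1+2/r}$. Define*

$$\ell:=10t^2k^2+1,\qquad K:=8\cdot200^r\,\ell\,k^b,\qquad \eta:=33\,\ell\delta+N^{-2/r}+8/N .$$

*Then every $\delta$-accurate learner for $\mathcal H_d$ satisfies, for all $\alpha\in(0,1/15]$ and $\beta\in(0,1]$,*

$$F(\mathcal L,\alpha)\;\ge\;\beta\Big(\frac{1-\eta}{m}-K\alpha\beta\Big)-\frac{11(1-\beta)\delta}{m}. \tag{2}$$

*The proof uses only instances with a finite feature space and two collectives, in which the ally has mass at most $1/t$. At every value planted by the first collective, the target label has conditional probability at least $3/4$, both before and after the ally acts.*

**Intuitive Interpretation.** Take $\beta=1$ and $k^t$ slightly above $N$, so that $K\approx N^{1/m}$. The bound then says that friendly fire is at least about $1/m$ once $\alpha\ll N^{-1/m}$.

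The proof hides a point $x^*$ on the boundary of a halfspace and builds $m+1$ training distributions, each obtained from the previous one by the action of an ally. The $j$-th ally bends the boundary around $x^*$ along the $j$-th block of coordinates and makes the new boundary layer more irregular. After $m$ steps the irregularity is too fine to detect with $N$ examples. The data then appear to come from another halfspace, which excludes $x^*$. An accurate learner must therefore move from predicting $1$ to predicting $0$ at $x^*$, although every ally planted the label $1$.

A loss at a single point would be negligible. However, two consecutive distributions reveal little more than one block of $x^*$. The loss at each step is thus shared by a subpopulation of mass about $N^{-1/m}$, and this subpopulation can serve as a collective's signal. The parameter $\beta$ extends the bound to larger collectives.

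**On the Consistency with Existing Bounds.** In these instances, the conflict term of [1] classifies the second collective as an ally or as neutral at every planted value. This does not contradict the bounds of [1], because each feature value has mass below $1/N$, far smaller than their confidence radii. Theorem 3.1 shows that, in this regime, the sign of the conflict term does not determine whether another collective is harmless.

## 4 A Learner with Optimal Friendly Fire

For a distribution $P$ and $A\in\mathcal H$, define the *deficit*

$$\operatorname{def}_P(A):=\sup_{B\in\mathcal H}\Big(\sqrt{P^0(A\setminus B)}-\sqrt{P^1(A\setminus B)}\Big)\;\ge\;0 .$$

It measures the evidence against label $1$ on simple parts of $A$. Let $\Lambda:=C_0D\log N$, where $C_0$ is an absolute constant fixed in Appendix A.2, and let $\tau:=\sqrt{\Lambda/N}$.

**Random-Horizon Covering.** The learner has integer parameters $m,I,n_1\ge1$ and $R\ge2$. We set $n_j:=n_1R^{j-1}$ and require $n_m\le N/2$.

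1. Draw $i\in\{1,\dots,I\}$ and $j\in\{1,\dots,m\}$ uniformly and independently. Then draw $T$ uniformly from $\{0,\dots,n_j-1\}$.
2. Let $\hat P$ be the empirical distribution of the first $\lfloor N/2\rfloor$ examples. Call $A\in\mathcal H$ *admissible* if $\operatorname{def}_{\hat P}(A)\le4^i\tau$. Form a list $\mathcal A$ with one admissible set for each distinct trace of the admissible sets on these examples. Give each $A\in\mathcal A$ the weight $\rho_A=1/|\mathcal A|$.
3. Call $x$ *covered* if $\sum_{A\ni x}\rho_A\ge1$. Read the features of the next $T$ examples in order. Whenever one is not covered, double the weights of all listed sets containing it.
4. Output the set of covered points, which is empty if $\mathcal A$ is empty.

**Theorem 4.1 (Upper bound).** *For every class $\mathcal H$ of VC dimension at most $D$, this learner is $\delta$-accurate with*

$$\delta=\frac{2\Lambda}{n_1}+\frac{21\cdot16^I\Lambda\,n_m}{N}+\frac1N. \tag{3}$$

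*Moreover, for every $\alpha>0$ and every integer $\kappa\ge1$,*

$$F(\mathcal L,\alpha)\;\le\;\frac{\kappa}{m}+\frac1I+\frac{2\Lambda}{\alpha R^{\kappa}}+\frac2N. \tag{4}$$

**Intuitive Interpretation.** Up to a change of tolerance, allies who plant label $1$ can only enlarge the family of admissible sets. They can still change which sets the learner uses, and this is how they cause harm. But a cover built with horizon $n$ is contained, up to mass about $\Lambda/R$, in a cover built with horizon $Rn$ from any larger family. One step up the ladder $n_1,\dots,n_m$ therefore repairs the harm when $R\gg\Lambda/\alpha$. Choosing the step at random reduces the loss to $1/m$, and about $\log N/\log(1/\alpha)$ steps fit below $N$.

**On the Computability of the Learner.** The learner does not need to know $M$, the strategies, the target label, or which examples were edited. It enumerates up to $(N+1)^D$ sets, so we make no claim of efficiency when $D$ grows.

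## 5 The Minimax Law

We can now state the main result.

**Theorem 5.1 (Minimax friendly fire).** *Let $N\to\infty$.*

*(i) Fixed dimension. Fix $a\in(0,1)$ with $1/a\notin\mathbb N$, and let $m:=\lceil1/a\rceil$. Fix $0<\gamma<(1-(m-1)a)/2$. There is $d_0=d_0(a,\gamma)$ such that, for every fixed $d\ge d_0$,*

$$F^*(N,d,N^{-\gamma},N^{-a})\;\longrightarrow\;\frac1{\lceil1/a\rceil}.$$

*In (ii)–(iv), assume $2\log_2N\le d\le N^{o(1)}$ and $N^{-o(1)}\le\delta\le(\log N)^{-4}$.*

*(ii) Small collectives. Put $a_N:=\log(1/\alpha)/\log N$. Suppose that $\log(1/\alpha)/\log d\to\infty$ and $a_N\to a\in[0,1)$, where $a=0$ or $1/a\notin\mathbb N$. Then*

$$F^*(N,d,\delta,\alpha)=\frac{1+o(1)}{\lceil1/a_N\rceil}.$$

*(iii) Fixed mass. For fixed $\alpha\in(0,1/15]$, there are constants $c,C>0$ such that, for large $N$,*

$$\frac{c}{(\log N)^4}\le F^*(N,d,\delta,\alpha)\le\frac{C\log d}{\log N}.$$

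*(iv) Unknown mass. For each fixed $\epsilon\in(0,1)$, one $\delta$-accurate learner satisfies, simultaneously for all $\alpha\in(0,1/2]$,*

$$F(\mathcal L,\alpha)\le\frac{\log(1/\alpha)+O_\epsilon(\log d)}{(1-\epsilon)\log N}.$$

**Intuitive Interpretation.** Friendly fire behaves very differently from sampling error. Part (i) applies to every learner whose error decays polynomially fast, yet the loss it identifies does not decay at all. Part (iii) shows that even a collective holding a fixed share of the population is protected only at a polylogarithmic rate. Part (iv) shows that, when $a=0$, the platform can come arbitrarily close to the optimum in (ii) without knowing the sizes of the collectives.

## 6 Conclusion

Interference between aligned collectives cannot be removed by a better choice of model. Every accurate learner exhibits it, and its minimax size is $1/\lceil\log N/\log(1/\alpha)\rceil$ in the regimes of Theorem 5.1(i)–(ii).

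The result is worst-case over populations and signals, and it is asymptotic. It does not say how often natural signals come close to the bound. We do not determine the value at integer $1/a$, where the staircase jumps, or the power of $\log N$ for fixed mass. The lower bound applies to agnostic learners, but our matching learner is proved accurate only for binary labels and well-specified data. Whether an agnostic learner can attain the same law is open.

**Societal Impact.** Agreeing on a target label does not ensure that collectives are harmless to each other, and the smallest collectives are the most exposed. The same mechanism could let a hostile group damage a campaign while appearing to support it. Theorem 4.1 shows how a platform can limit this damage.

## A Proofs

### A.1 Proof of Theorem 3.1

The argument has six steps:

1. Construct two noise distributions with matching moments.
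2. Build a random chain of training distributions $W_0,\dots,W_m$.
3. Realize each step of the chain as the action of an ally.
4. Show that a single step hides the point $x^*$.
5. Determine the prediction at $x^*$ at both ends of the chain.
6. Sum over the steps.

Write $F:=F(\mathcal L,\alpha)\ge0$. For a measure $Q$ and a function $p$, write $Q(p):=\int p\,dQ$.

*Step 1.* Let $z_i:=i/(4r)$ for $0\le i\le r$, and let $\tilde\pi$ be uniform on these nodes. Their Lagrange basis polynomials $L_i$ satisfy

$$|L_i(3)|\le\frac{3^r(4r)^r}{i!\,(r-i)!}\le(24e)^r .$$

Put $\nu:=200^{-r}$, so that $\nu|L_i(3)|\le1/(r+1)$. Then

$$\pi:=\tilde\pi+\nu\Big(\delta_3-\sum_{i=0}^rL_i(3)\,\delta_{z_i}\Big)$$

is a nonnegative measure. By the interpolation formula, $\pi$ and $\tilde\pi$ have the same moments of orders $0,\dots,r$. Thus $\pi$ is a probability distribution on $[0,3]$ with $\pi(\{3\})=\nu$, while $\tilde\pi$ is supported on $[0,1/4]$.

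*Step 2.* Let $\mathcal U:=\{0,\dots,k-1\}^t$. Write $u\in\mathcal U$ as $m$ blocks $u_1,\dots,u_m$ of $b$ coordinates each. The feature space consists of the pairs $x=(u,\theta)$ with $u\in\mathcal U$ and integer $|\theta|\le5t^2k^2$. We embed it in $\mathbb R^{t+2}\subseteq\mathbb R^d$ by $(u,\theta)\mapsto(u,\|u\|^2,\theta)$. Let $\mu$ be the uniform distribution, so that $\mu(x)=1/(\ell k^t)$.

Draw the following objects.

- A vector $v$, uniform on $\mathcal U$.
- Independently, $(w_0,w)$, uniform on the integer box $\mathcal B:=\{-tk^2,\dots,tk^2\}\times\{-2kt,\dots,2kt\}^t$.
- A function $\xi:\mathcal U\to[0,3]$ with $\xi(v)=3$, whose other values are independent with law $\pi$ given $(v,w_0,w)$.

For $0\le j\le m$, define

$$G_j(u):=w_0+\langle w,u\rangle+\sum_{i\le j}\|u_i-v_i\|^2 .$$

These functions are integer-valued and satisfy $|G_j|\le4t^2k^2$.

Let $\omega_j$ be the coefficient vector of the affine function $G_j(u)-\sum_{i\le j}\|u_i\|^2$. Given $v$, it is uniform on a translate of $\mathcal B$ contained in

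$$\mathcal B^+:=\{-2tk^2,\dots,2tk^2\}\times\{-2k(t+1),\dots,2k(t+1)\}^t .$$

Since $|\mathcal B^+|/|\mathcal B|\le2(1+1/t)^t<6$,

$$\mathbb P(\omega_j=\omega\mid v)\le6/|\mathcal B^+|\quad\text{for all }\omega. \tag{5}$$

Let $\xi_j(u_1,\dots,u_j):=\xi(u_1,\dots,u_j,v_{j+1},\dots,v_m)$, and set

$$f_j(u,\theta):=\begin{cases}3,&\theta<G_j(u),\\ \xi_j(u_1,\dots,u_j),&\theta=G_j(u),\\ 0,&\theta>G_j(u).\end{cases}$$

Put $\sigma:=3bk^2/\ell$ and $\chi_j:=1-j\sigma$. Since $m\sigma\le3/(10t)$, we have $\chi_j\in[3/4,1]$. Define the distribution $W_j$ by

$$W_j^1:=f_j\,\mu/Z_j,\qquad W_j^0:=\chi_j\,\mu/Z_j,\qquad Z_j:=\mu(f_j)+\chi_j\in[3/4,4].$$

The hidden point is $x^*:=(v,G_0(v))$. For every $j$ we have $G_j(v)=G_0(v)$ and $f_j(x^*)=3$.

Let $Q_\circ$ be $\mu$ conditioned on $\theta<-4t^2k^2$. This region has $\mu$-mass at least $1/11$, and $f_j=3$ on it. Hence

$$W_j^1\ge Q_\circ/15\quad\text{for all }j. \tag{6}$$

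Finally, let $p_j(x)$ be the probability that $\mathcal L$, trained on $N$ draws from $W_j$, predicts $1$ at $x$. The function $p_j$ depends on the random objects above only through $W_j$.

*Step 3.* We first check that $f_j\ge f_{j-1}$. If $u_j=v_j$, the two functions agree on the fiber over $u$. Otherwise $G_j(u)\ge G_{j-1}(u)+1$, so $f_j=3$ wherever $f_{j-1}>0$ on that fiber.

On each fiber, the functions differ at no more than $b(k-1)^2+1\le bk^2$ values of $\theta$. Thus $\mu(f_j-f_{j-1})\le\sigma$, which gives $Z_j\le Z_{j-1}$. Consequently,

$$W_j^1\ge W_{j-1}^1,\qquad W_j^0=\lambda W_{j-1}^0,\qquad\lambda:=\frac{\chi_jZ_{j-1}}{\chi_{j-1}Z_j}.$$

The first relation implies $\lambda\le1$. Also $\lambda\ge\chi_j/\chi_{j-1}\ge1-4\sigma/3$.

We claim that, for every probability measure $Q$,

$$\alpha Q\le W_{j-1}^1\quad\Longrightarrow\quad Q(p_{j-1}-p_j)\le F. \tag{7}$$

To see this, define the probability measure $P_0:=(W_{j-1}-\alpha Q\otimes\delta_1)/(1-\alpha)$ and the signed measure

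$$V:=W_j-\alpha Q\otimes\delta_1-\lambda(1-\alpha)P_0 .$$

Then $V^0=0$ and $V^1\ge(1-\lambda)(W_{j-1}^1-\alpha Q)\ge0$. The total mass of $V$ is

$$\alpha_2:=(1-\lambda)(1-\alpha)\le4\sigma/3\le2/(5mt)\le1/10 .$$

If $\alpha_2=0$, then $W_j=W_{j-1}$ and (7) is trivial. Otherwise take $y^*=1$ and two collectives, with $(\alpha_1,Q_1)=(\alpha,Q)$ and $(\alpha_2,Q_2)=(\alpha_2,V^1/\alpha_2)$. Then $P_{\{1\}}=W_{j-1}$ and $P_{\{1,2\}}=W_j$, which proves (7).

*Step 4.* Fix $1\le j\le m$ and let $\Pi:=(\omega_{j-1},v_j,\xi_j)$. This triple determines both $W_{j-1}$ and $W_j$. Indeed, $G_j=G_{j-1}+\|u_j-v_j\|^2$ and $\xi_{j-1}=\xi_j(\cdot,v_j)$.

Let $\Gamma$ be the product distribution on triples $(\omega,\zeta,\varphi)$ in which $\omega$ is uniform on $\mathcal B^+$, $\zeta$ is a uniform block, and the values of $\varphi$ are independent with law $\pi$.

Given $v$, the variables $\omega_{j-1}$ and $\xi_j$ are independent. The law of $\xi_j$ is the product law conditioned on the value $3$ at $(v_1,\dots,v_j)$, an event of probability $\nu$. By (5), every attainable triple $\varpi=(\omega,\zeta,\varphi)$ and every $u\in\mathcal U$ satisfy

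$$\mathbb P(\Pi=\varpi,\ v=u)\le\frac{6k^b}{\nu}\,\Gamma(\varpi)\,k^{-t}\,\mathbf 1\{u_j=\zeta,\ \varphi(u_1,\dots,u_j)=3\}.$$

On this event, $x^*$ equals $x:=(u,G_{j-1}(u))$. When the indicator is $1$, we have $f_{j-1}(x)=3$, and so $k^{-t}\le(4\ell/3)\,W_{j-1}^1(x)$. The conditional law $Q_\Pi$ of $x^*$ given $\Pi$ therefore satisfies

$$Q_\varpi\le K\,\frac{\Gamma(\varpi)}{\mathbb P(\Pi=\varpi)}\,W_{j-1}^1 .$$

Call $\varpi$ *bad* if $\mathbb P(\Pi=\varpi)<K\alpha\beta\,\Gamma(\varpi)$. Since $\Gamma$ is a probability distribution, $\Pi$ is bad with probability at most $K\alpha\beta$.

Put $Q:=\beta Q_\Pi+(1-\beta)Q_\circ$. If $\Pi$ is not bad, then $\alpha\beta Q_\Pi\le W_{j-1}^1$. The supports of $Q_\Pi$ and $Q_\circ$ are disjoint, so (6) gives $\alpha Q\le W_{j-1}^1$. By (7), $Q(p_{j-1}-p_j)\le F$.

If $\Pi$ is bad, apply (7) to $Q_\circ$ alone. This gives $Q(p_{j-1}-p_j)\le\beta+F$.

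Define $s_j:=\mathbb E\,p_j(x^*)$ and $o_j:=\mathbb E\,Q_\circ(p_j)$. Because $p_{j-1}$ and $p_j$ are functions of $\Pi$, averaging over $\Pi$ yields

$$\beta(s_{j-1}-s_j)+(1-\beta)(o_{j-1}-o_j)\le F+K\alpha\beta^2. \tag{8}$$

Both $Q_\Pi$ and $Q_\circ$ are supported where $f_{j-1}=f_j=3$. At these points, label $1$ has conditional probability at least $3/4$ under both distributions, as the theorem asserts.

*Step 5.* We have $\xi_0=3$ and $\chi_0=1$. Thus $W_0$ is well-specified with $h^*=\{\theta\le G_0(u)\}$, and $W_0^X\ge\mu$ on this halfspace. The distribution $W_0$ is independent of $v$. Given $W_0$, the point $x^*$ is therefore uniform on the layer $\{\theta=G_0(u)\}$, which has $\mu$-mass $1/\ell$. Accuracy gives

$$s_0\ge1-\ell\delta,\qquad o_0\ge1-11\delta. \tag{9}$$

For the other end, let $\tilde\xi:\mathcal U\to[0,1/4]$ have independent values with law $\tilde\pi$, independently of everything else. Define $\tilde W$ as $W_m$ with $\tilde\xi$ in place of $\xi$, normalized by its own total mass, which again lies in $[3/4,4]$. Let $\tilde p$ be the corresponding prediction probability.

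Under $\tilde W$, the conditional probability of label $1$ is at least $3/4$ when $\theta<G_m(u)$, and at most $1/4$ otherwise. Since $G_m(u)$ is affine in $(u,\|u\|^2)$, the distribution $\tilde W$ is well-specified with $h^*=\{\theta\le G_m(u)-1\}$. Moreover, $\tilde W^X\ge3\mu/16$. Accuracy therefore gives

$$k^{-t}\sum_{u\in\mathcal U}\tilde p(u,G_m(u))\le\frac{16}{3}\,\ell\delta$$

for every attainable value of $(\omega_m,\tilde\xi)$. The left side depends only on $(\omega_m,\tilde\xi)$, so (5) implies

$$\mathbb E\,\tilde p(x^*)\le32\,\ell\delta. \tag{10}$$

It remains to compare the training samples from $W_m$ and $\tilde W$. Condition on $(v,w_0,w)$, which fixes $x^*$. Consider a Poisson process with intensity

$$3N\,(f_m\mu\otimes\delta_1+\chi_m\mu\otimes\delta_0),$$

and its analogue for $\tilde\xi$. Each has total intensity at least $2N$. By Chebyshev's inequality, each has fewer than $N$ points with probability at most $2/N$. Otherwise, $N$ of its points, chosen in random order, form an i.i.d. sample from $W_m$ or $\tilde W$, respectively.

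After averaging over $\xi$ and $\tilde\xi$, the two processes differ only in their label-$1$ counts on the layer $\{\theta=G_m(u)\}$. These counts are independent across $u$ and independent of all other counts. Each is mixed Poisson, with a random mean that is at most

$$\frac{9N}{\ell k^t}\le q:=\frac N{k^t}\le N^{-2/r}.$$

At $u=v$, the total variation distance between the two counts is at most $q$.

At $u\ne v$, the two random means $\Theta$ and $\tilde\Theta$ have the same first $r$ moments. Expanding $e^{-\Theta}\Theta^i/i!$ in powers of $\Theta$ and summing over $i$ bounds the distance by

$$\frac12\sum_{n>r}\frac{2^n}{n!}\,\big|\mathbb E\Theta^n-\mathbb E\tilde\Theta^n\big|\le\frac12\sum_{n>r}\frac{(2q)^n}{n!}\le4q^{r+1}.$$

The sum over $u\ne v$ is at most $4Nq^r\le4/N$. Hence the laws of the two training samples are within $N^{-2/r}+8/N$ in total variation. Together with (10), this gives

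$$s_m\le32\,\ell\delta+N^{-2/r}+8/N. \tag{11}$$

*Step 6.* By (9) and (11), $s_0-s_m\ge1-\eta$ and $o_0-o_m\ge-11\delta$. Summing (8) over $j$ gives

$$\beta(1-\eta)-11(1-\beta)\delta\le m\,(F+K\alpha\beta^2),$$

which is (2). $\square$

### A.2 Proof of Theorem 4.1

The argument has five steps:

1. Control the empirical deficits.
2. Establish two properties of the cover.
3. Prove accuracy.
4. Compare two runs of the learner.
5. Average over the random indices.

*Step 1.* We use the relative Vapnik–Chervonenkis inequalities [18, Theorem 5.1] in the following form. Let $\mathcal E$ be a class of events with growth function $\mathcal S$, and let $\hat P$ be the empirical distribution of $n$ independent draws from $P$. With probability at least $1-\epsilon$,

$$\sup_{E\in\mathcal E}\Big|\sqrt{P(E)}-\sqrt{\hat P(E)}\Big|\le2\sqrt{\frac{\log\mathcal S(2n)+\log(8/\epsilon)}{n}} .$$

Apply this with $n=\lfloor N/2\rfloor$, $\epsilon=1/N$, and the events $(A\setminus B)\times\{y\}$ for $A,B\in\mathcal H$ and $y\in\{0,1\}$. Sauer's lemma gives $\mathcal S(2n)\le2(N+1)^{2D}$. Choose $C_0$ so that the right side is at most $\tau$ and $\Lambda\ge1+D\log_2(N+1)$.

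Call the first half of the sample *good* if the resulting inequality holds. In that case,

$$|\operatorname{def}_P(A)-\operatorname{def}_{\hat P}(A)|\le2\tau\quad\text{for all }A\in\mathcal H. \tag{12}$$

*Step 2.* Fix $(i,j)$ and a good first half. Let $U_T$ be the covered set after $T$ further examples, and let $U$ be the output.

An update increases the total weight by less than $1$, because it occurs only at an uncovered point. The final weights therefore satisfy

$$\mathbf 1_U\le\sum_{A\in\mathcal A}\rho_A\mathbf 1_A,\qquad\sum_{A\in\mathcal A}\rho_A\le T+1\le n_j. \tag{13}$$

Next, every admissible set $A$ satisfies

$$\mathbb E\,P^X(A\setminus U)\le2\Lambda/n_j, \tag{14}$$

where the expectation is over $T$ and the second half of the sample.

To prove this, let $\tilde A\in\mathcal A$ have the same trace as $A$. Goodness gives $P^X(A\setminus\tilde A)\le2\tau^2\le\Lambda/n_j$. The weight of $\tilde A$ starts at $1/|\mathcal A|$ and is below $1$ just before each doubling. It is therefore doubled at most $1+\log_2|\mathcal A|\le\Lambda$ times. If the update rule is run for $n_j$ examples, the expected number of these doublings is

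$$\sum_{T=0}^{n_j-1}\mathbb E\,P^X(\tilde A\setminus U_T).$$

Since the stopping time is uniform, $\mathbb E\,P^X(\tilde A\setminus U)\le\Lambda/n_j$. This proves (14).

*Step 3.* Let $P$ be well-specified and the first half good. Since $P^0\le P^1$ on $h^*$, we have $\operatorname{def}_P(h^*)=0$. By (12), $h^*$ is admissible, so (14) gives

$$\mathbb E\,P^X(h^*\setminus U)\le2\Lambda/n_1 .$$

Outside $h^*$, we have $P^0\ge\frac34P^X$ and $P^1\le\frac14P^X$. Taking $B=h^*$ in the deficit shows that every admissible $A$ satisfies

$$\frac{\sqrt3-1}{2}\sqrt{P^X(A\setminus h^*)}\le\operatorname{def}_P(A)\le(4^I+2)\,\tau .$$

Hence $P^X(A\setminus h^*)\le21\cdot16^I\tau^2$. By (13),

$$P^X(U\setminus h^*)\le21\cdot16^I\Lambda\,n_m/N .$$

Adding the probability $1/N$ that the first half is not good proves (3).

*Step 4.* Let $c\in J\subseteq J'$ with $\alpha_c\ge\alpha$. Define

$$(P,P'):=\begin{cases}(P_J,P_{J'}),&y^*=1,\\(P_{J'},P_J),&y^*=0.\end{cases}$$

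If $y^*=1$, then (1) gives $\operatorname{def}_{P'}\le\sqrt\lambda\operatorname{def}_P$. If $y^*=0$, it gives $\operatorname{def}_P\ge\sqrt\lambda\operatorname{def}_{P'}$. In both cases,

$$\operatorname{def}_{P'}\le\sqrt2\operatorname{def}_P,\qquad\alpha Q_c\le P'^X .$$

In both cases we also have $S_c(J)-S_c(J')=\mathbb E\,Q_c(U)-\mathbb E\,Q_c(U')$, where $U$ and $U'$ are the outputs on samples from $P$ and $P'$.

Fix $i<I$ and $j\le m-\kappa$. Run the learner on $P$ with indices $(i,j)$. Independently, run it on $P'$ with indices $(i+1,j+\kappa)$. Suppose that both first halves are good. By (12), every set $A$ listed in the first run satisfies

$$\operatorname{def}_{\hat P'}(A)\le\sqrt2\,(4^i+2)\tau+2\tau\le4^{i+1}\tau .$$

It is therefore admissible in the second run.

Condition on the whole first run and on the first half of the second sample. Applying (13) to the first run and (14) to the second gives

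$$\mathbb E\,P'^X(U\setminus U')\le\sum_{A\in\mathcal A}\rho_A\,\mathbb E\,P'^X(A\setminus U')\le\frac{2\Lambda\,n_j}{n_{j+\kappa}}=\frac{2\Lambda}{R^\kappa}.$$

Let $e_{i,j}$ and $e'_{i,j}$ be the expected $Q_c$-mass of the output with fixed indices $(i,j)$, under $P$ and $P'$ respectively. Using $\alpha Q_c\le P'^X$ and removing the conditioning,

$$e_{i,j}\le e'_{i+1,\,j+\kappa}+\frac{2\Lambda}{\alpha R^\kappa}+\frac2N. \tag{15}$$

*Step 5.* The map $(i,j)\mapsto(i+1,j+\kappa)$ is injective. The index pairs not covered by (15) form a fraction at most $1/I+\kappa/m$ of all pairs, and every $e_{i,j}$ and $e'_{i,j}$ lies in $[0,1]$. Averaging over $(i,j)$ proves (4). $\square$

### A.3 Proof of Theorem 5.1

**Lower bounds.** We apply Theorem 3.1, with $\beta=1$ except in (iii).

*Part (i).* Since $ma>1$, we can fix $r\ge4$ with $(1+2/r)/m<a$. Then fix $b$ so large that

$$\frac{2(1+2/r)}{mb}<\gamma,\qquad\Big(1+\frac2b\Big)\frac{1+2/r}{m}<a .$$

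Take $k:=\lceil N^{(1+2/r)/(mb)}\rceil$ and $d_0:=mb+2$. Then $\ell\delta=O(k^2N^{-\gamma})\to0$ and $K\alpha=O(k^{b+2}N^{-a})\to0$. Thus $F^*\ge1/m-o(1)$.

*Part (ii), $a>0$.* Take $m:=\lceil1/a\rceil$ and $r$ as above, with $k:=2$ and $b:=\lceil(1+2/r)\log_2N/m\rceil$. For large $N$ we have $t+2\le2\log_2N\le d$. Since $\ell=O(\log^2N)$, we get $\eta\to0$ and

$$K\alpha=N^{(1+2/r)/m-a+o(1)}\to0 .$$

Again $F^*\ge1/m-o(1)$, and $\lceil1/a_N\rceil=m$ for large $N$.

*Part (ii), $a=0$.* Fix $r\ge4$ and take

$$k:=2,\qquad b:=\lfloor(1-1/r)\log_2(1/\alpha)\rfloor,\qquad m:=\lceil(1+2/r)\log_2N/b\rceil .$$

Here $b\to\infty$ and $b=o(\log N)$, so $t+2\le d$ for large $N$ and $\eta\to0$. The assumptions imply $\log(1/\alpha)/\log\log N\to\infty$. Hence

$$K\alpha=O(\alpha^{1/r}\log^2N)=o(1/m).$$

It follows that

$$F^*\ge\frac{1-o(1)}{m}=(1-o(1))\,\frac{1-1/r}{1+2/r}\,a_N .$$

Letting $r\to\infty$ gives the claim, because $\lceil1/a_N\rceil\sim1/a_N$.

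*Part (iii).* Take $k:=2$, $b:=1$, $r:=4$ and $m:=\lceil\frac32\log_2N\rceil$. Then $K$ has order $\log^2N$, and $\eta\le1/4$ for large $N$. Choose $\beta:=1/(4mK\alpha)$, which has order $(\log N)^{-3}$. Since $\delta=o(\beta)$, inequality (2) gives

$$F^*\ge\frac{\beta}{2m}-\frac{11\delta}{m}\ge\frac{c}{(\log N)^4}.$$

**Upper bounds.** We apply Theorem 4.1 with $D=d+1$ and $n_1:=\lceil6\Lambda/\delta\rceil$. The first term of (3) is then at most $\delta/3$.

*Parts (i) and (ii).* Take

$$\kappa:=1,\qquad R:=\lceil\Lambda^2/\alpha\rceil,\qquad I:=\big\lceil\log N/\sqrt{\log(1/\alpha)}\,\big\rceil .$$

In both parts, $R=\alpha^{-1-o(1)}$ and $16^I=N^{o(1)}$. The terms $1/I$, $2\Lambda/(\alpha R)$ and $2/N$ in (4) are all $o(a_N)$, where $a_N=a$ in part (i).

If $a>0$, take $m:=\lceil1/a\rceil$, so that $(m-1)a<1$. If $a=0$, fix $\epsilon\in(0,1)$ and take $m:=\lfloor(1-\epsilon)/a_N\rfloor$.

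In part (i), $n_m=N^{\gamma+(m-1)a+o(1)}$. The second term of (3) is $N^{\gamma+(m-1)a-1+o(1)}$, which is $o(N^{-\gamma})$ by the choice of $\gamma$.

In part (ii), $n_m\le N^{1-c'}$ for some constant $c'>0$ and large $N$. The second term of (3) is at most $N^{-c'+o(1)}$, which is $o(\delta)$.

In both cases $n_m\le N/2$ and the learner is $\delta$-accurate for large $N$. Inequality (4) gives $F^*\le(1+o(1))/m$. When $a=0$, let $\epsilon\to0$.

*Parts (iii) and (iv).* Take

$$R:=2,\qquad m:=\lfloor(1-\epsilon)\log_2N\rfloor,\qquad I:=\lfloor(\epsilon/5)\log_2N\rfloor .$$

These parameters do not depend on $\alpha$. We have $n_m\le N^{1-\epsilon+o(1)}$, and the second term of (3) is at most $N^{-\epsilon/5+o(1)}$. The learner is therefore $\delta$-accurate for large $N$.

For a given $\alpha\ge1/N$, apply (4) with $\kappa:=\lceil\log_2(\Lambda^2/\alpha)\rceil$. Since $\log\Lambda=O(\log d)$, this proves (iv). For $\alpha<1/N$, the bound in (iv) exceeds $1$ and is trivial. Taking $\epsilon=1/2$ and fixing $\alpha$ gives the upper bound in (iii). $\square$
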